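# Quadratic Lower Bounds for the Convex Program of Free Discontinuity Regression

Claude

*Autonomous unpublished manuscript*

### With an Extension to Approximate Formulations

**Abstract.** Convex relaxations of the Mumford–Shah functional are used to segment images and, in Free Discontinuity Regression (FDR), to estimate regression surfaces with unknown jumps. They are expensive: if the outcome is discretized into $S$ levels, each of the $N^d$ grid cells carries $(S^2+S)/2$ norm constraints. With one regressor, an auxiliary variable makes this count linear in $S$. We prove that no such reduction exists for $d\ge2$. Even when auxiliary variables and linear constraints are free, an exact formulation of the discretized objective, or of its dual feasible set, needs at least a constant times $N^dS^2$ second-order cones or semidefinite matrix entries. Both statements follow from one inequality for arbitrary convex constraints, and the order is sharp. For the dual set, the least number of convex quadratic constraints is exactly $N^d(S^2+S)/2$. Finally, a linear or second-order cone program that approximates the norm constraints of one cell to relative accuracy $\varepsilon$ has size at least $\min\{S^2,\sqrt{S/\varepsilon}\}$, up to powers of $\log S$.

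## 1 Introduction

Estimating a surface together with its discontinuities is a non-convex problem. The calibration method of Alberti et al. (2003) replaces it with a convex one by treating the outcome as an additional coordinate. Pock et al. (2009) turned this into an algorithm, and Gunsilius and Van Dijcke (2023) built on it a statistical estimator, *Free Discontinuity Regression* (FDR).

Because the surface may jump between any two levels of the outcome, the convex program has a norm constraint for every pair of levels in every cell. Following Strekalovskiy et al. (2012), the FDR algorithm stores and updates a multiplier for each pair. The convergence theory for FDR takes the number of levels $S$ equal to the number $N$ of cells per axis. A problem with $N^{d+1}$ unknowns then has on the order of $N^{d+2}$ constraints. In the reported simulations, $S$ is fixed at 32.

We ask whether the same program can be written more compactly. Auxiliary variables often shorten descriptions of convex sets, and they do so here when $d=1$ or when the Euclidean norm is replaced by a fixed polyhedral one. We show that for the Euclidean norm and $d\ge2$ they do not. Table 1 summarizes the results.

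**Table 1: Size per cell of formulations of the dual constraints, for fixed $d\ge 2$**

| Constraints | Accuracy | Quantity counted | Lower bound | Upper bound |
|---|---|---|---|---|
| Convex quadratic | exact | constraints | $(S^2+S)/2$ | $(S^2+S)/2$ |
| Second-order cones | exact | cones | $S^2/128$ | $(S^2+S)/2$ |
| Semidefinite | exact | matrix entries | $S^2/48$ | $O(S^2)$ |
| Second-order cones | $1+\varepsilon$ | total dimension | $c\min\{S^2,\sqrt{S/\varepsilon}\}/\log^3S$ | $O(\min\{S^2,S\varepsilon^{-(d-1)/2}\})$ |

*Notes:* In the first three rows, linear constraints are free and constraints may couple different cells. The last row concerns the norm constraints of a single cell and counts linear inequalities.

These results connect two literatures. In imaging, the same pairwise constraints define the relaxation of minimal partitions by Chambolle et al. (2012). Their cost has motivated alternative relaxations (Zach et al., 2014) and discretizations that need fewer levels (Möllenhoff and Cremers, 2017). Carioni and Patrini (2026) established a different limitation, namely that the planar relaxation can have a smaller infimum than the Mumford–Shah functional. On the size of the program, we know of no earlier lower bound beyond the linear one obtained by counting dimensions.

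In optimization, descriptions with auxiliary variables are known as extended formulations or lifts (Yannakakis, 1991; Gouveia et al., 2013). Strong size bounds are known for polytopes from combinatorial optimization (Fawzi and Parrilo, 2013; Braun et al., 2015; Fiorini et al., 2015; Lee et al., 2015). The closest work to ours is that of Fawzi (2019), Averkov (2019) and Saunderson (2020). They use extremal and Ramsey-type arguments to show that certain cones have no lift at all over products of small cones. We take from them the pigeonholing of an infinite family of faces, and from Saunderson the idea of measuring a constraint by its chains of faces. Their obstruction does not apply here, because the FDR set does have a second-order cone description. To count the constraints it needs, we combine planar sets of unit diameter with the sampling argument of Karger et al. (1995).

## 2 The Convex Program

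This section defines the discretized problem and the reformulations we allow. Appendix A collects the background facts.

### 2.1 Discretized FDR

Cells are indexed by $k\in\{1,\dots,N\}^d$ and levels by $s\in\{1,\dots,S\}$. Throughout, $N\ge3$ and $S\ge5$. The unknown lies in
$$\mathcal V=\{v:\ 0\le v(k,s)\le1,\ v(k,1)=1,\ v(k,S)=0\}.$$
Let $\nabla$ and $\partial$ be the forward differences in $k$ and $s$, set to zero where they would leave the grid. After rescaling, FDR minimizes
$$E(v)=\sup_{p\in K}\sum_{k,s}\big[p^x(k,s)\cdot\nabla v(k,s)+p^t(k,s)\,\partial v(k,s)\big]$$
over $\mathcal V$. Here $K$ is the set of fields with $p^x(k,s)\in\mathbb R^d$ and $p^t(k,s)\in\mathbb R$ that satisfy
$$p^t(k,s)\ge\alpha(k,s)|p^x(k,s)|^2-\beta(k,s),\qquad \Big|\sum_{s=s_1}^{s_2}p^x(k,s)\Big|\le1\quad(s_1\le s_2).\tag{1}$$
The data and the tuning parameters enter only through $\alpha>0$ and $\beta\ge0$. Our results hold for all such coefficients.

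In terms of the partial sums $q_s(k)=\sum_{r\le s}p^x(k,r)$, the second condition in (1) says that $q(k)$ belongs to
$$\mathcal D=\{q\in(\mathbb R^d)^{S+1}:\ q_0=0,\ |q_i-q_j|\le1\text{ for }0\le i<j\le S\}.$$
Thus $S+1$ points must have diameter at most one. When $d=1$, this holds exactly when $t\le q_i\le t+1$ for some $t$ and all $i$.

### 2.2 Formulations

**Definition 1.** A *formulation* of a convex set $Z$ is a representation
$$Z=\pi(Q),\qquad Q=\{w\in P:\ A_\ell w\in C_\ell,\ \ell=1,\dots,R\},$$
where $P$ is a polyhedron, $\pi$ and $A_\ell$ are affine maps, and the *blocks* $C_\ell$ are convex sets. All spaces are finite-dimensional. The *height* $h_\ell$ of $C_\ell$ is the largest $h$ for which $C_\ell$ has a chain $F_0\subsetneq\dots\subsetneq F_h$ of nonempty faces.

Balls and paraboloids $\{|x|^2\le t\}$ have height one, so a convex quadratic inequality can be written with one block of height one. Second-order cones of any dimension have height at most two. The cone of positive semidefinite $m\times m$ matrices has height $m$. Every convex set has height at most its dimension.

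Definition 1 places no limit on the number of auxiliary variables or linear constraints, and the formulation may depend on the data. We apply it both to $K$ and to the epigraph
$$\operatorname{epi}E=\{(v,\tau):\ v\in\mathcal V,\ E(v)\le\tau\}.$$
The second choice covers reformulations of the objective that do not use the field $p$ at all.

## 3 Lower Bounds

We treat exact formulations first and approximate ones afterwards. Appendix B contains the proofs.

### 3.1 Exact Formulations

**Theorem 1.** *Let $d\ge2$.*

*(i) Every formulation of $K$ satisfies*
$$\sum_{\ell=1}^R h_\ell(h_\ell+2)\ge\frac{N^dS^2}{16}.$$

*(ii) Every formulation of $\operatorname{epi}E$ satisfies*
$$\sum_{\ell=1}^R h_\ell(h_\ell+2)\ge\frac14\Big\lfloor\frac N3\Big\rfloor^d\Big\lfloor\frac{S-1}4\Big\rfloor^2.$$

A second-order cone contributes at most 8 to the sum, and a semidefinite block of order $m$ contributes at most $3m^2$. This gives the following consequence.

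**Corollary 1.** *Let $d\ge2$. A second-order cone formulation of $K$ has at least $N^dS^2/128$ cones. A semidefinite formulation of $K$ has at least $N^dS^2/48$ matrix entries. For $\operatorname{epi}E$, both bounds hold with constants depending only on $d$.*

The theorem also covers exponential cones, power cones and any other constraints of bounded dimension. Its order is attained at every scale of block size up to $S$.

**Proposition 1.** *For each integer $1\le g\le S$, both $K$ and $\operatorname{epi}E$ have formulations with $N^d\binom{\lceil(S+1)/g\rceil}{2}$ semidefinite blocks of order at most $2g+d$.*

The proof of Theorem 1 places a random half of the points at the two ends of a unit segment. The others go on two circular arcs, where they make many norm constraints tight. The formulation must still distinguish the direction of the segment from other directions, for every pair of points at opposite ends. The points on the arcs exhaust the chain of faces of a block of height $h$, so that on average it can do this for at most $h(h+2)$ pairs.

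### 3.2 The Exact Count for Quadratic Constraints

For the kind of constraint that appears in (1), the minimum can be determined exactly.

**Theorem 2.** *Let $d\ge2$. Among formulations of $K$ whose blocks have height at most one, the least number of blocks is $N^d(S^2+S)/2$. It is attained by convex quadratic constraints.*

### 3.3 Approximate Formulations

Call a convex set $Z$ an *$\varepsilon$-approximation* if $\mathcal D\subseteq Z\subseteq(1+\varepsilon)\mathcal D$. The standard device of passing to a polyhedral norm gives a formulation that is linear in $S$.

**Proposition 2.** *For $0<\varepsilon\le1$, some $\varepsilon$-approximation is the projection of a polyhedron with $O_d(S\varepsilon^{-(d-1)/2})$ inequalities. Using it in place of $\mathcal D$ in every cell gives an objective between $E$ and $(1+\varepsilon)E$.*

A single ball can be approximated with $O_d(\log(2/\varepsilon))$ inequalities (Ben-Tal and Nemirovski, 2001a). One might therefore hope for size $S$ times a power of $\log(S/\varepsilon)$. The next result rules this out. The *size* of a second-order cone formulation is the sum of the dimensions of its cones plus the number of its linear inequalities.

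**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$ and $0<\varepsilon\le1$, and let $Z$ be an $\varepsilon$-approximation.*

*(i) A linear formulation of $Z$ has at least $c\min\{S^2,\sqrt{S/\varepsilon}\}/\log^2S$ inequalities.*

*(ii) A second-order cone formulation of $Z$ has size at least $c\min\{S^2,\sqrt{S/\varepsilon}\}/\log^3S$.*

Up to logarithms, accuracy $S^{-3}$ therefore already requires quadratic size. In the plane, Proposition 2 gives subquadratic size when $\varepsilon\gg S^{-2}$. We do not determine the optimal size between these two accuracies.

## 4 Application: The Size of the FDR Program

With $S=N$, as in the convergence theory for FDR, the smallest exact second-order cone formulation has on the order of $N^{d+2}$ cones for each fixed $d\ge2$. The formulation of Gunsilius and Van Dijcke is thus optimal in order. At their choice $S=32$, it has 528 norm constraints per cell. By Theorem 2, no description of $K$ by convex quadratic constraints has fewer, even if constraints are shared between cells.

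Savings are available at moderate accuracy. In the plane, the construction in Proposition 2 with eight equally spaced directions in $[0,\pi)$ changes the objective by a factor of at most $1/\cos(\pi/16)<1.02$. At $S=256$, it replaces 32,896 norm constraints per cell by 4,112 linear inequalities.

Our bounds concern the size of a formulation, not the running time of every algorithm. They do not exclude methods that generate constraints as needed, programs that merely share a minimizer with FDR, or discretizations that reach the same statistical accuracy with fewer levels.

## 5 Conclusion

With two or more regressors, the quadratic growth of the FDR program in the number of levels is shared by every exact second-order cone or semidefinite formulation of it. For the norm constraints of one cell, it persists up to logarithms in linear and second-order cone approximations of accuracy $S^{-3}$.

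**Outlook.** Two questions remain open. One is the optimal size at intermediate accuracy. The other is whether the exact count in Theorem 2 also holds for second-order cones.

## Appendix A: Mathematical Notation and Definitions

We write $u(\theta)=(\cos\theta,\sin\theta,0,\dots,0)\in\mathbb R^d$ and $[m]=\{1,\dots,m\}$. Logarithms are natural unless a base is shown.

A *face* of a convex set $C$ is a convex subset that contains every segment of $C$ whose relative interior it meets. Intersections of faces are faces, and a polyhedron has finitely many faces. Each point of $C$ lies in the relative interior of the smallest face containing it (Rockafellar, 1970, Section 18).

We use four further results.

- **Farkas' lemma.** An affine function that is nonnegative on a nonempty polyhedron equals, on that polyhedron, a nonnegative combination of the constant 1 and the slacks of its inequalities.
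- **Semidefinite duality** (Ben-Tal and Nemirovski, 2001b). If a strictly feasible semidefinite program has finite value, then its dual attains that value.
- **Bounded differences** (McDiarmid, 1989). Let $W$ be a function of independent variables, and suppose that changing the $i$-th changes $W$ by at most $c_i$. Then $\mathbb P(W\le\mathbb EW-t)\le\exp(-2t^2/\sum_i c_i^2)$ for $t>0$.
- **Polyhedral approximation** (Ben-Tal and Nemirovski, 2001a). Let $\mathbb L=\{(x,t)\in\mathbb R^2\times\mathbb R:|x|\le t\}$ and $0<\delta\le1/2$. Some projection $\Pi_\delta$ of a polyhedron with $O(\log(1/\delta))$ inequalities satisfies $\{(1+\delta)|x|\le t\}\subseteq\Pi_\delta\subseteq\mathbb L$.

## Appendix B: Proofs

### B.1 Preliminary Lemmas

Given a formulation, put $C_0=P$ and $A_0=\mathrm{id}$. For $w\in Q$ and $0\le\ell\le R$, let $F_\ell(w)$ be the smallest face of $C_\ell$ containing $A_\ell w$. The first lemma is the standard fact that these faces determine the faces of $Q$.

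**Lemma 1.** *Let $g$ be affine and nonnegative on $Q$, and let $w,w'\in Q$. If $g(w)=0$ and $A_\ell w'\in F_\ell(w)$ for all $0\le\ell\le R$, then $g(w')=0$.*

*Proof.* Each $A_\ell w$ is relatively interior to $F_\ell(w)$. Hence $w+t(w-w')\in Q$ for small $t>0$. Evaluating $g$ there gives $-t\,g(w')\ge0$. ∎

The second lemma is a piece of the classical construction of curves of constant width.

**Lemma 2.** *For measurable $\rho:[0,1]\to[0,1]$, define*
$$a(\theta)=\int_0^\theta\rho(\phi)u'(\phi)\,d\phi,\qquad b(\theta)=a(\theta)-u(\theta).$$
*The set $a([0,1])\cup b([0,1])$ has diameter at most one. The curve $a$ is constant on intervals where $\rho=0$, and $b$ is constant on intervals where $\rho=1$.*

*Proof.* We have $a'=\rho u'$ and $b'=-(1-\rho)u'$ almost everywhere. This proves the last claim and shows that each curve has length at most one.

Let $\theta_1\le\theta_2$ be the numbers $\theta,\theta'$ in increasing order. Then
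$$a(\theta)-b(\theta')=u(\theta_1)+\int_{\theta_1}^{\theta_2}\tilde\rho\,u',$$
where $\tilde\rho=\rho$ if $\theta\ge\theta'$ and $\tilde\rho=1-\rho$ otherwise. Fix $\psi$ and put $f(\phi)=\cos(\phi-\psi)$. The inner product of this vector with $u(\psi)$ is at most $f(\theta_1)+\int_{\theta_1}^{\theta_2}(f')_+$.

The interval has length at most one, so $f'$ changes sign at most once on it. If it changes from negative to positive, then $f$ takes the value $-1$ in the interval. In that case $f(\theta_1)\le0$, and the integral is at most one. In all other cases the bound equals the maximum of $f$ on the interval, which is at most one. ∎

The third lemma contains the counting argument. Consider a bipartite graph with sides $X$ and $Y$ that consists of $\kappa$ disjoint copies of the complete bipartite graph $K_{n,n}$.

A *configuration* $z$ assigns a point of $\mathbb R^d$ to each vertex, so that each copy has diameter at most one. A *contact* is a pair $(xy,\theta)$, where $xy$ is an edge with $x\in X$ and $y\in Y$, and $\theta\in(0,1)$. A configuration *realizes* this contact if $z_x-z_y=u(\theta)$. A set of contacts is *realizable* if one configuration realizes all of them.

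**Lemma 3.** *Suppose that the contacts are colored with finitely many colors. For $\ell=1,\dots,R$, let $\mathrm{cl}_\ell$ be an inclusion-preserving map from finite sets of contacts to sets of contacts, and let $h_\ell\ge0$ be an integer. Assume the following.*

*(a) If $\emptyset=M_0\subseteq M_1\subseteq\dots\subseteq M_r$ and $M_r$ is realizable, then $M_t\not\subseteq\mathrm{cl}_\ell(M_{t-1})$ for at most $h_\ell$ values of $t$.*

*(b) If $z$ realizes $M$, the contact $c$ lies in every $\mathrm{cl}_\ell(M)$, and $c$ has the color of some member of $M$, then $z$ realizes $c$.*

*Then $\sum_\ell h_\ell(h_\ell+2)\ge\kappa n^2/4$.*

*Proof.* *Step 1: Choosing angles.* By the pigeonhole principle, there is an uncountable $\Theta\subseteq(0,1)$ on which the color of $(e,\theta)$ depends only on the edge $e$. Order the vertices arbitrarily. For each vertex $\omega$ in turn, do the following.

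1. Shrink $\Theta$ to an uncountable set on which the truth of "$(e,\theta)\in\mathrm{cl}_\ell(M)$" does not depend on $\theta$. Require this for every $e$, every $\ell$, and every set $M$ of contacts whose angles were assigned to earlier vertices. These are finitely many conditions.
2. Assign to $\omega$ an angle $\theta_\omega\in\Theta$ with uncountably many points of $\Theta$ on each side. All but countably many points of $\Theta$ qualify.
3. Keep the part of $\Theta$ above $\theta_\omega$ if $\omega\in Y$, and the part below $\theta_\omega$ if $\omega\in X$.

Finally, choose distinct $\theta^*,\theta^{**}$ in the remaining set. Then $\theta_y<\theta^*<\theta_x$ for all $x\in X$ and $y\in Y$. Moreover, if $M$ uses only angles of vertices preceding $\omega$, then
$$(e,\theta_\omega)\in\mathrm{cl}_\ell(M)\iff(e,\theta^{**})\in\mathrm{cl}_\ell(M).\tag{2}$$

*Step 2: A random configuration.* Declare each vertex a *hub* or a *leaf* by an independent fair coin. With $xy$ ranging over edges, set
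$$\begin{aligned}
M_Y&=\{(xy,\theta_y):x\text{ a hub},\ y\text{ a leaf}\},\\
M_X&=\{(xy,\theta_x):x\text{ a leaf},\ y\text{ a hub}\},\\
M&=M_X\cup M_Y\cup\{(xy,\theta^*):x,y\text{ hubs}\}.
\end{aligned}$$
Apply Lemma 2 with $\rho=\mathbf 1_{(\theta^*,1]}$. Place the hubs of $X$ at $a(\theta^*)$ and the hubs of $Y$ at $b(\theta^*)$. Place each leaf $x$ at $a(\theta_x)$ and each leaf $y$ at $b(\theta_y)$. Since $a(\theta_y)=a(\theta^*)$ and $b(\theta_x)=b(\theta^*)$, this configuration realizes $M$.

Let $xy$ join two hubs. The contact $(xy,\theta^{**})$ is not realized, but it has the color of $(xy,\theta^*)\in M$. By (b),
$$(xy,\theta^{**})\notin\mathrm{cl}_\ell(M)\quad\text{for some }\ell.\tag{3}$$

*Step 3: Counting.* Let $M_Y^{<y}$ be the part of $M_Y$ contributed by leaves preceding $y$. Call $y\in Y$ *$\ell$-new* if $(xy,\theta_y)\notin\mathrm{cl}_\ell(M_Y^{<y})$ for some adjacent hub $x$. Define $\ell$-new vertices of $X$ symmetrically, using $M_X$. Let $X_\ell$ and $Y_\ell$ be the sets of $\ell$-new hubs on the two sides.

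By (2) and monotonicity, (3) implies $x\in X_\ell$ and $y\in Y_\ell$. The expected number of edges joining two hubs is $\kappa n^2/4$. Hence
$$\frac{\kappa n^2}{4}\le\sum_\ell\mathbb E\big[|X_\ell|\,|Y_\ell|\big].\tag{4}$$

Fix $\ell$, condition on the coins of $X$, and reveal the coins of $Y$ in order. Whether $y$ is $\ell$-new is determined before its own coin is revealed. The set $M_Y$ is realizable for every outcome, so by (a) no outcome has more than $h_\ell$ leaves that are $\ell$-new. In particular, no $\ell$-new vertex can occur after $h_\ell$ such leaves, since it could itself become a leaf.

It follows that $|Y_\ell|$ is stochastically dominated by the number of heads before the $h_\ell$-th tail in fair coin tossing. That number has mean $h_\ell$ and variance $2h_\ell$, so $\mathbb E|Y_\ell|^2\le h_\ell(h_\ell+2)$. The same bound holds for $X_\ell$. Applying the Cauchy–Schwarz inequality in (4) completes the proof. ∎

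### B.2 Proof of Theorem 1

*Part (i).* Put $n=\lfloor(S+1)/2\rfloor\ge S/2$. In each of the $\kappa=N^d$ cells, form a copy of $K_{n,n}$ from two disjoint $n$-element subsets of $\{0,\dots,S\}$. Up to a translation in each cell, every configuration comes from some $p\in K$. To see this, put any unused index at an occupied point, translate so that $q_0=0$, and take $p^t$ large.

For a contact $c=(xy,\theta)$, the function $1-u(\theta)\cdot(q_x-q_y)$ is affine and nonnegative on $Q$. Its zero set $Q_c$ is nonempty and consists of the points of $Q$ at which $q_x-q_y=u(\theta)$. Choose $w_c$ in the relative interior of $Q_c$, and set $\sigma_\ell(c)=F_\ell(w_c)$. Then
$$Q_c=\{w\in Q:\ A_\ell w\in\sigma_\ell(c)\text{ for }0\le\ell\le R\}.\tag{5}$$
The inclusion $\supseteq$ is Lemma 1. The inclusion $\subseteq$ holds because the segment from any $w\in Q_c$ to $w_c$ extends beyond $w_c$ within $Q_c$.

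Color $c$ by the face $\sigma_0(c)$ of $P$. For $\ell\ge1$, define
$$G_\ell(M)=C_\ell\cap\bigcap_{c\in M}\sigma_\ell(c),\qquad \mathrm{cl}_\ell(M)=\{c:\ G_\ell(M)\subseteq\sigma_\ell(c)\}.$$
If $M$ is realizable, then $G_\ell(M)$ is a nonempty face by (5). Adding a contact outside $\mathrm{cl}_\ell(M)$ shrinks this face strictly. This proves (a).

For (b), let $w\in Q$ lie over the configuration $z$. By (5), $A_\ell w\in G_\ell(M)\subseteq\sigma_\ell(c)$ for $\ell\ge1$. The condition on colors gives $w\in\sigma_0(c)$. Hence $w\in Q_c$. Lemma 3 now gives the claim.

*Part (ii).* Put $n=\lfloor(S-1)/4\rfloor$ and $\Lambda=\{2,4,\dots,4n\}$, and write $\mu=-\partial v$. By adding linear constraints to $P$, restrict the formulation to those $v$ for which every $\mu(k,\cdot)$ is a probability vector supported on $\Lambda$. For such $v$, maximizing over $p^t$ and summing by parts gives
$$E(v)=\sum_{k,r}\beta\mu+\sup_{q(k)\in\mathcal D}\ \sum_k\sum_{r\in\Lambda}\Big[q_r(k)\cdot\nabla\mu(k,r)-(\alpha\mu)(k,r)\,|q_r(k)-q_{r-1}(k)|^2\Big].$$
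The quadratic terms vanish if we choose $q_{r-1}=q_r$ for $r\in\Lambda$. The linear term is invariant under translations, since $\sum_r\nabla\mu(k,r)=0$. Therefore
$$E(v)=\sum_{k,r}\beta\mu+\sup_zL_z(\mu),\qquad L_z(\mu)=\sum_k\sum_{r\in\Lambda}z_r(k)\cdot\nabla\mu(k,r),\tag{6}$$
where $(z_r(k))_{r\in\Lambda}$ has diameter at most one in each cell.

Split $\Lambda$ into halves $I$ and $J$. Place a copy of $K_{n,n}$ on $I\times J$ in each cell of $\mathcal P=\{2,5,\dots,3\lfloor N/3\rfloor-1\}^d$, so that $\kappa=\lfloor N/3\rfloor^d$. For $k\in\mathcal P$ and $\theta\in(0,1)$, define a function on cells by
$$\varphi_{k,\theta}=\cos\theta\,\mathbf 1_{\{k+e_1\}}+\sin\theta\,\mathbf 1_{\{k+e_2\}}.$$
Then $\nabla\varphi_{k,\theta}(k)=u(\theta)$. The difference stencil of any other cell $k'$ contains at most one of $k+e_1$ and $k+e_2$. So $\nabla\varphi_{k,\theta}(k')$ is either zero for all $\theta$, or a positive multiple of a unit vector $\xi(k')$ that does not depend on $\theta$. These gradients are supported in the cubes $k+\{-1,0,1\}^d$, which are disjoint for $k\in\mathcal P$.

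Let $\mu^0=1/(2n)$ on $\Lambda$. For a contact $c=(ij,\theta)$ in cell $k$, let
$$\mu^c(k',r)=\mu^0(k',r)+\frac{\varphi_{k,\theta}(k')}{2n}\big(\mathbf 1_{r=i}-\mathbf 1_{r=j}\big).$$
Choose $w_0,w_c\in Q$ lying over the points $(v,E(v))$ that correspond to $\mu^0$ and $\mu^c$.

Extend each configuration $z$ from $\mathcal P$ to all cells as follows. Where $\xi(k')$ is defined, put $z_i(k')=\xi(k')$ for $i\in I$. Set all remaining values to zero. By (6), the affine function
$$g_z=\tau-\sum_{k,r}\beta\mu-L_z(\mu)$$
is nonnegative on $Q$. The supremum in (6) at $\mu^c$ equals $\frac1{2n}\sum_{k'}|\nabla\varphi_{k,\theta}(k')|$. Hence
$$g_z(w_0)=0,\qquad g_z(w_c)=\frac{1-u(\theta)\cdot(z_i(k)-z_j(k))}{2n}.$$
Thus $g_z(w_c)=0$ exactly when $z$ realizes $c$.

Let $w_M$ be the average of $w_0$ and the points $w_c$ with $c\in M$. Then $F_\ell(w_M)$ is the smallest face that contains the images of all these points. Color $c$ by $F_0(w_c)$, and define
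$$\mathrm{cl}_\ell(M)=\{c:\ A_\ell w_c\in F_\ell(w_M)\}.$$
Adding a contact outside $\mathrm{cl}_\ell(M)$ strictly enlarges the nonempty face $F_\ell(w_M)$. This proves (a).

Under the hypotheses of (b), we have $g_z(w_M)=0$ and $A_\ell w_c\in F_\ell(w_M)$ for all $0\le\ell\le R$. The case $\ell=0$ follows from the condition on colors. Lemma 1 gives $g_z(w_c)=0$, which proves (b). Lemma 3 completes the proof. ∎

### B.3 Proof of Proposition 1

Divide $\{0,\dots,S\}$ into $\lceil(S+1)/g\rceil\ge2$ groups of at most $g$ indices. For each cell and each pair of groups, let $H$ be the matrix whose columns are the corresponding $q_i$. Introduce a symmetric matrix $G$ and impose
$$\begin{pmatrix}I_d&H\\H^\top&G\end{pmatrix}\succeq0,\qquad t_{ij}:=G_{ii}+G_{jj}-2G_{ij}\le1.$$
Whenever both $s-1$ and $s$ occur in the block, also impose $p^t(k,s)\ge\alpha(k,s)\,t_{s-1,s}-\beta(k,s)$.

The matrix inequality says that $G\succeq H^\top H$. It implies $t_{ij}\ge|q_i-q_j|^2$, with equality when $G=H^\top H$. So this system is a formulation of $K$.

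The system is strictly feasible: take $q=0$, $G=I/4$ and $p^t$ large. By semidefinite duality, $E(v)\le\tau$ holds exactly when the dual program has a feasible point of value at most $\tau$. This condition consists of semidefinite blocks of the same orders, together with constraints that are linear in $v$, $\tau$ and the dual variables. ∎

### B.4 Proof of Theorem 2

For the upper bound, impose $|q_i-q_j|^2\le t_{ij}\le1$ for each pair in each cell. Add the linear constraints $p^t(k,s)\ge\alpha(k,s)\,t_{s-1,s}-\beta(k,s)$.

For the lower bound, let $e$ be any pair of indices in one cell, with a chosen orientation, and let $\theta$ be any angle on the circle. Define $\sigma_\ell(e,\theta)$ as in the proof of Theorem 1(i), so that (5) holds. Let $U_\ell(e)$ be the set of angles in every neighborhood of which $\sigma_\ell(e,\cdot)$ takes infinitely many values. This set is closed. Reversing the orientation of $e$ rotates it by $\pi$.

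*The sets $U_1(e),\dots,U_R(e)$ cover the circle.* Otherwise the tuple $(\sigma_0,\dots,\sigma_R)$ would take finitely many values on some arc. By (5), this tuple determines $Q_{(e,\theta)}$. But these sets are distinct for distinct angles.

*Each block covers total length at most $2\pi$.* Fix $\ell$. Since $C_\ell$ has height at most one, two of its proper faces that intersect are equal.

Suppose that $\theta\in U_\ell(e)$ and $\theta'\in U_\ell(e')$. Suppose also that $(e,\phi)$ and $(e',\phi')$ can be realized together for all $(\phi,\phi')$ near $(\theta,\theta')$. Choose such a $\phi'$ for which $\sigma_\ell(e',\phi')$ is proper. Choose two such angles $\phi$ for which the faces $\sigma_\ell(e,\phi)$ are proper and distinct. By (5), both faces intersect $\sigma_\ell(e',\phi')$. So both equal it, a contradiction.

Two pairs that are disjoint, or that lie in different cells, can be realized together at any angles: center both segments at a common point and put all other points there. Hence the pairs $e$ with $U_\ell(e)\ne\emptyset$ lie in one cell and intersect pairwise. They form a star or a triangle.

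Now orient two pairs away from their common index. They can be realized together whenever their angles differ by at most $\pi/3$, with all other points placed at the common endpoint. So their sets $U_\ell$ are at distance at least $\pi/3$.

For a star, the sets are therefore disjoint, and their total length is at most $2\pi$. For a triangle, consider two of the three nonempty sets, $U$ and $U'$, oriented in this way. An arc of the complement of $U$ that meets $U'$ has two disjoint end pieces of length $\pi/3$ that miss both sets. So $|U|+|U'|\le4\pi/3$. Adding the three such inequalities again bounds the total length by $2\pi$.

There are $N^d(S^2+S)/2$ circles to cover, so at least that many blocks are needed. ∎

### B.5 Proof of Proposition 2

Take a $\sqrt\varepsilon$-net $U$ of the unit sphere with $O_d(\varepsilon^{-(d-1)/2})$ points. For every $x$,
$$\max_{\xi\in U}\ \xi\cdot x\ge(1-\varepsilon/2)|x|\ge\frac{|x|}{1+\varepsilon}.$$
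So the constraints $q_0=0$ and $t_\xi\le\xi\cdot q_i\le t_\xi+1$, with one auxiliary variable for each $\xi\in U$, define an $\varepsilon$-approximation. The first condition in (1) defines a convex set that contains zero. The modified feasible set therefore lies between $K$ and $(1+\varepsilon)K$. ∎

### B.6 Proof of Theorem 3

We replace the infinite pigeonhole argument with a finite covering lemma. It is in the spirit of the lower bounds for cover-free families (Erdős et al., 1985), but the cover must have a shape that Lemma 2 can realize.

**Lemma 4.** *Let $X$ and $Y$ be disjoint sets of size $n\ge3$. Let $1\le m\le n$ and $L=\lceil10\log n\rceil$. Let $\mathcal T$ be a family of subsets of $X\times Y\times[m]$ with*
$$|\mathcal T|\le\frac{nm}{128(L+2)}.$$
*Then there are a triple $c^*=(i,j,s)$ and a set $M$ of triples with the following properties.*

*(a) Every $T\in\mathcal T$ that contains $c^*$ meets $M$.*

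*(b) Each member of $M$ has the form $(i,y,r)$ with $r<s$, or $(x,j,r)$ with $r>s$, or $(x,y,r)$ with $r$ arbitrary. Here $x\ne i$ and $y\ne j$.*

*(c) Each vertex other than $i$ and $j$ occurs in at most one member of $M$. In particular, $|M|\le2n$.*

*Proof.* Call $(i,j,s)\in T$ *heavy in $T$* if $T$ contains at least $(L+1)m$ triples $(i,\cdot,r)$ with $r<s$, or at least $(L+1)m$ triples $(\cdot,j,r)$ with $r>s$. Let $T^\circ$ consist of the other triples of $T$.

Each vertex lies in at most $\Delta=(L+2)n$ triples of $T^\circ$. For $i\in X$, take a triple of $T^\circ$ at $i$ with the largest last coordinate. At most $n$ triples at $i$ share that coordinate, and fewer than $(L+1)m$ have a smaller one. The case $j\in Y$ is symmetric.

By averaging over all $n^2m$ triples, we find $c^*=(i,j,s)$ with
$$\sum_{T:\ c^*\in T^\circ}\frac1{|T^\circ|}\le\frac{|\mathcal T|}{n^2m}\le\frac1{128\Delta}.$$
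List the sets in this sum as $T_1,T_2,\dots$ in order of increasing $|T^\circ|$. Then $|T_t^\circ|\ge128\,t\Delta$ for every $t$.

Reserve each vertex with probability $1/2$, and give it a uniform index $r(\cdot)\in[m]$, making all choices independently. Put into $M$ the triple $(i,y,r(y))$ for each unreserved $y\ne j$ with $r(y)<s$. Also put in $(x,j,r(x))$ for each unreserved $x\ne i$ with $r(x)>s$.

Suppose that $c^*$ is heavy in $T$, say through $i$. Then $T$ contains at least $Lm$ triples $(i,y,r)$ with $y\ne j$ and $r<s$. Each is selected with probability $1/(2m)$. These events are disjoint for the same $y$ and independent across $y$. So $M$ misses $T$ with probability at most $e^{-L/2}\le n^{-5}$.

Next let $W_t$ count the triples of $T_t^\circ$ whose two vertices are both reserved. Its mean is $|T_t^\circ|/4$. The squared vertex degrees in $T_t^\circ$ sum to at most $2\Delta|T_t^\circ|$. By the bounded differences inequality,
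$$\mathbb P\big(W_t\le|T_t^\circ|/8\big)\le\exp\Big(-\frac{|T_t^\circ|}{64\Delta}\Big)\le e^{-2t}.$$

All these failure probabilities sum to at most $n^{-3}+\sum_{t\ge1}e^{-2t}<1$. Fix an outcome with no failure, so that $W_t>16\,t\Delta$ for all $t$. For $t=1,2,\dots$, add to $M$ a triple of $T_t^\circ$ on reserved vertices, avoiding $i$, $j$ and the vertices used in the previous $t-1$ steps. At most $2t\Delta$ triples are excluded, so this is always possible. ∎

*Reductions.* Let $R$ now denote the size of the formulation, which in the linear case is its number of inequalities. Consider a direction that preserves the equality constraints and all $R$ slack and cone coordinates. It generates lines in $Q$, and since $Z$ is bounded, it must project to zero. Hence $R\ge\dim Z\ge S$. This proves the theorem when $\varepsilon\ge1/(60S)$.

Increasing $\varepsilon$ preserves the hypothesis, and the claimed bounds are constant for $\varepsilon\le S^{-3}$. We may therefore assume that $S^{-3}\le\varepsilon\le1/(60S)$ and $R\le S^2$.

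*Part (i).* Set
$$n=\lfloor(S+1)/2\rfloor,\qquad m=\lfloor(60n\varepsilon)^{-1/2}\rfloor,\qquad\eta=\frac1{m+1},\qquad\theta_r=r\eta.$$
Then $1\le m\le n$. Let $X$ and $Y$ be disjoint $n$-element subsets of $\{0,\dots,S\}$. For $c=(x,y,r)\in X\times Y\times[m]$, the function
$$g_c(q)=1+\varepsilon-u(\theta_r)\cdot(q_x-q_y)$$
is nonnegative on $Z$. Let $f_1,\dots,f_R$ be the slacks of the inequalities, and put $f_0=1$. Farkas' lemma gives coefficients $\gamma_\ell(c)\ge0$ with
$$g_c(\pi w)=\sum_{\ell=0}^R\gamma_\ell(c)f_\ell(w)\qquad(w\in Q).\tag{7}$$

Put $\Gamma_\ell=\max_c\gamma_\ell(c)$ and $t_0=\lceil\log_2((R+1)/\varepsilon)\rceil=O(\log S)$. Let $\mathcal T$ consist of the sets
$$\{c:\ 2^{-t}\Gamma_\ell<\gamma_\ell(c)\le2^{1-t}\Gamma_\ell\},\qquad0\le\ell\le R,\quad1\le t\le t_0.$$
Suppose that $(R+1)t_0\le nm/(128(L+2))$. Lemma 4 then provides $c^*=(i,j,s)$ and $M$. For each $\ell$, either $\gamma_\ell(c^*)\le2^{-t_0}\Gamma_\ell$, or $c^*$ shares one of the sets for $\ell$ with a member of $M$. In both cases,
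$$\gamma_\ell(c^*)\le2\sum_{c\in M}\gamma_\ell(c)+\frac{\varepsilon\,\Gamma_\ell}{R+1}.\tag{8}$$

Apply Lemma 2 with $\rho$ the indicator of $[\theta_{s-1},\theta_s]\cup[\theta_{s+1},1]$. Place $i$ at $a(\theta_{s-1})$ and $j$ at $b(\theta_{s+1})$. If another vertex occurs in a triple of $M$ with last coordinate $r$, place it at $a(\theta_r)$ if it lies in $X$ and at $b(\theta_r)$ if it lies in $Y$. Put all remaining indices at $a(0)$. After a translation, this gives a point $q\in\mathcal D$.

The curve $a$ is constant up to $\theta_{s-1}$, and $b$ is constant from $\theta_{s+1}$ on. Hence $g_c(q)=\varepsilon$ for every $c\in M$. On the other hand,
$$q_i-q_j=u(\theta_{s-1})+u(\theta_{s+1})-u(\theta_s)=(2\cos\eta-1)\,u(\theta_s).$$
It follows that
$$g_{c^*}(q)\ge2-2\cos\eta\ge\frac{\eta^2}2\ge\frac1{8m^2}>7n\varepsilon.$$

Choose $w\in Q$ over $q$. Since $g_c(q)\le3$ for all $c$, equation (7) gives $\Gamma_\ell f_\ell(w)\le3$. Multiplying (8) by $f_\ell(w)$ and summing over $\ell$ yields
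$$g_{c^*}(q)\le2|M|\varepsilon+3\varepsilon\le5n\varepsilon,$$
a contradiction. Thus $(R+1)t_0>nm/(128(L+2))$. Since $nm$ is at least a constant times $\sqrt{S/\varepsilon}$, part (i) follows.

*Part (ii).* We convert the formulation into a linear one. The rescaling by a basis of maximal volume follows Rothvoß (2013); see also Briët et al. (2015).

A second-order cone of dimension $r\ge3$ can be written with $r-2$ copies of $\mathbb L$, by bounding the norm one coordinate at a time. Cones of smaller dimension are polyhedral. So we may assume that there are at most $R$ blocks, all equal to $\mathbb L$, and at most $R$ linear inequalities.

Choose finitely many points of $\mathcal D$ whose convex hull contains $(1-\varepsilon)\mathcal D$, and lift them to $w_1,w_2,\dots\in Q$. For each $\ell$, select from the vectors $A_\ell w_t$ a basis of their span with maximal volume. By Cramer's rule, every $A_\ell w_t$ has coefficients in $[-1,1]$ in this basis.

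Let $w^\circ$ be the average of $w_1$ and all the selected lifts. At most $4R$ points enter this average, so
$$4R\,A_\ell w^\circ-A_\ell w_t\in\mathbb L\quad\text{for all }\ell,t.\tag{9}$$

If $A_\ell w^\circ$ lies on the boundary of $\mathbb L$, then (9) puts every $A_\ell w_t$ in the smallest face containing $A_\ell w^\circ$. This face is a ray or a point, and we replace the block by it.

Otherwise, apply a linear automorphism of $\mathbb L$ so that $A_\ell w^\circ=(0,0,1)$. By (9), each $A_\ell w_t=(x,\tau)$ then satisfies $|x|\le\tau\le4R$. Replace the block by $\Pi_\delta$ with $\delta=\varepsilon/(4R)$. Since
$$(1+\delta)(1-\varepsilon)|x|\le(1-\varepsilon)\tau+\varepsilon,$$
all the points $(1-\varepsilon)w_t+\varepsilon w^\circ$ remain feasible.

We obtain a linear formulation, with $O(R\log S)$ inequalities, of a set $Z'\subseteq Z$. Because $\mathcal D$ is symmetric and $\pi w^\circ\in\mathcal D$,
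$$Z'\supseteq(1-\varepsilon)^2\mathcal D+\varepsilon\,\pi w^\circ\supseteq(1-3\varepsilon)\mathcal D.$$
Hence $Z'/(1-3\varepsilon)$ is an $8\varepsilon$-approximation. Applying part (i) to it completes the proof. ∎
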